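# The Wasserstein KL Divergence Is Generically Infinite on Closed Surfaces: Non-Existence of Smooth Dual Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein KL (WKL) divergence is an action integral along a dual geodesic of the Otto metric, that is, along the gradient flow of one smooth time-independent potential. It is finite only if such a geodesic joins its arguments. We prove that on every closed connected Riemannian surface, from every smooth positive density, a Baire-generic smooth target cannot be reached by any smooth potential. On $\mathbb R$ and $\mathbb R^2$ the same holds for a generic compactly supported perturbation of the generator of any elliptic density, provided that no mass passes through infinity, which is automatic at finite action. In this sense we prove a conjecture of Stein, Datar and Ay in dimensions one and two. In higher dimensions we prove both statements for potentials whose gradient lines have bounded length on compact sets, including all Morse potentials. On closed manifolds of any dimension, and without this restriction, we show that the dual exponential map has no tame local right inverse.

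## 1 Introduction

For smooth positive densities $\mu,\nu$ on a closed manifold $M$, the divergence $\mathrm{KL}(\nu\mid\mu)$ is the time-weighted Fisher–Rao action of the curve $\rho_t\propto\mu^{1-t}\nu^t$. This curve is the dual geodesic of the Fisher–Rao metric, and it exists for every pair.

Ay (2024) carried the construction over to the Otto metric, in order to obtain a divergence that sees the geometry of $M$. The dual geodesics are then the solutions of

$$\partial_t\rho_t+\operatorname{div}(\rho_t\nabla f)=0,\qquad f\in C^\infty(M)\text{ independent of }t. \tag{1}$$

In the formulation of Stein, Datar and Ay (2026), the WKL divergence is

$$D^{\mathrm O}(\mu\mid\nu)=\inf\Big\{\int_0^1t\int_M|\nabla f|^2\rho_t\;dt\ :\ (\rho,f)\text{ solves (1)},\ \rho_0=\mu,\ \rho_1=\nu\Big\}, \tag{2}$$

with $\inf\emptyset=\infty$. Whether (2) can replace KL outside parametric families therefore depends on which pairs are joined by a solution of (1).

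A first count is encouraging. There is one unknown function and one scalar equation. The linearization at $f=0$ is the weighted Laplacian, which is invertible modulo constants. One might expect that at least all $\nu$ close to $\mu$ can be reached.

We show that this fails on every closed surface. If $f$ joins $\mu$ to $\nu$, then a sharp feature of $\log(\mu/\nu)$ on a gradient line must be cancelled by other features, at integer time distances along the same line. A spike of one sign in an even derivative cannot be cancelled. Such spikes can be inserted by arbitrarily small perturbations of $\nu$.

### 1.1 Prior Work and Contributions

The divergence (2) comes from the canonical divergence of Ay and Amari (2015). Datar and Ay (2026) join any two Gaussians by a quadratic potential. Stein, Datar and Ay (2026) extend this to elliptic densities with a common generator. They leave the general existence question open. They also conjecture that some elliptic pairs with different generators cannot be joined, while others can.

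With time-dependent vector fields, all pairs on a closed connected manifold can be joined (Moser, 1965). De Nitti and Fernández-Real (2024) construct autonomous fields of low regularity in Euclidean space, which are generically Lipschitz in dimension one.

The classical obstructions concern a prescribed *map*. Few diffeomorphisms are time-one maps of flows (Kopell, 1970; Palis, 1974), and on an interval this is measured by the Mather invariant (see Eynard-Bontemps and Navas, 2021). Liu, Lü and Zuazua (2026) study obstructions to uniform approximation by autonomous flows. In dimension one the densities essentially determine the map, so our results there are close to the classical theory. In dimension two or more, the map is determined only up to the infinite-dimensional group preserving $\mu$. Those obstructions no longer apply, and we use the gradient structure instead.

Our contributions are the following.

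1. On closed manifolds of dimension at most two, a generic target is not joined to a given source by any dual geodesic. In higher dimensions, a potential reaching a generic target must have gradient lines of unbounded length (Theorem 3.1).
2. On closed manifolds of every dimension, joining potentials cannot be chosen on an open set of targets with tame estimates (Theorem 3.3).
3. We prove the negative half of the elliptic conjecture on $\mathbb R$ and $\mathbb R^2$, for geodesics in the sense of Definition 2.1. In higher dimensions we prove it for potentials with gradient lines of bounded length. The positive half holds in every dimension (Theorem 3.4).

Two techniques are adapted from elsewhere. Commuting derivatives along a flow with a div–curl system is the method used for the smoothness of particle trajectories in ideal fluids (Chemin, 1992; Kato, 2000). Our length estimates combine the polynomial approximation of Yomdin (1983) with the level-set bound used by Kurdyka (1998) and Bolte et al. (2010).

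## 2 Dual Geodesics of the Otto Metric

Throughout, $M$ is either a closed connected Riemannian manifold of dimension $d\ge1$, or $\mathbb R^d$. We write $P_+^\infty(M)$ for the smooth positive probability densities.

For $f\in C^\infty(M)$, let $X=\nabla f$, also regarded as a derivation, and let $\phi_t$ be its maximal flow. A *gradient line* is a non-constant trajectory of $X$.

**Definition 2.1 (Joining potential).** A function $f\in C^\infty(M)$ *joins* $\mu$ to $\nu$ if $\phi_1$ is defined almost everywhere and $(\phi_1)_\#\mu=\nu$.

In that case $-f$ joins $\nu$ to $\mu$. On a closed manifold, $f$ joins $\mu$ to $\nu$ exactly when (1) has a solution with these endpoints.

**Remark 2.2 (The non-compact case).** On $\mathbb R^d$, Definition 2.1 covers every narrowly continuous solution of (1) in $P_+^\infty$ that has finite action in (2).

Indeed, $\int_\varepsilon^1\int|X|\rho_t\,dt<\infty$ for every $\varepsilon>0$. A solution with an integrable, locally Lipschitz velocity is transported by characteristics, and these exist almost everywhere (Ambrosio et al., 2008, Prop. 8.1.8). Hence $\nu=(\phi_{1-\varepsilon})_\#\rho_\varepsilon$. The flow is autonomous and preserves null sets, so $\phi_1$ is defined almost everywhere. Test against functions compactly supported in the image of $\phi_1$ and let $\varepsilon\to0$. This shows that $\nu$ agrees on that image with the probability measure $(\phi_1)_\#\mu$, so the two are equal.

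Thus, on both kinds of spaces, if no potential joins $\mu$ to $\nu$, then $D^{\mathrm O}(\mu\mid\nu)=D^{\mathrm O}(\nu\mid\mu)=\infty$.

We will work with the two functions

$$\ell=\log\frac\mu\nu,\qquad w=\frac1\mu\operatorname{div}(\mu\nabla f).$$

**Lemma 2.3 (Averaging identity).** If $f$ joins $\mu$ to $\nu$, then wherever $\phi_{-1}$ is defined,

$$\ell=\int_{-1}^0w\circ\phi_t\,dt,\qquad X^{j+1}\ell=X^jw-(X^jw)\circ\phi_{-1}\quad(j\ge0). \tag{3}$$

*Proof.* Let $\mathcal J_t$ be the Jacobian of $\phi_t$. Then $\frac{d}{dt}\log\big(\mu(\phi_tx)\mathcal J_t(x)\big)=w(\phi_tx)$. On the open domain of $\phi_1$ we also have $\nu(\phi_1x)\mathcal J_1(x)=\mu(x)$. Hence $\ell(\phi_1x)=\int_0^1w(\phi_tx)\,dt$. Differentiating along the flow gives the second formula. ∎

## 3 Non-Existence of Dual Geodesics

For closed $M$, the space $P_+^\infty(M)$ with the $C^\infty$ topology is an open subset of a closed affine subspace of a Fréchet space. It is therefore a Baire space.

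**Theorem 3.1 (Generic non-existence).** Let $M$ be closed and connected, and let $\mu\in P_+^\infty(M)$. There is a dense $G_\delta$ set of $\nu\in P_+^\infty(M)$ with the following properties.

1. If $d\le2$, no smooth potential joins $\mu$ to $\nu$. In particular,
$$D^{\mathrm O}(\mu\mid\nu)=D^{\mathrm O}(\nu\mid\mu)=\infty.$$
2. For any $d$, if a smooth potential joins $\mu$ to $\nu$, then the lengths of its gradient lines are not uniformly bounded.

*Proof.* See Appendix A.4. ∎

On a closed surface, $D^{\mathrm O}(\mu\mid\cdot)$ is therefore discontinuous at every point where it is finite, including $\mu$ itself.

**Remark 3.2 (Potentials excluded in every dimension).** Along a gradient line, $f$ is strictly increasing and the arc length satisfies $ds=df/|\nabla f|$. Suppose that near each critical point $p$ a Łojasiewicz inequality $|\nabla f|\ge c|f-f(p)|^\vartheta$ holds with $c>0$ and $\vartheta<1$. Integrating shows that gradient lines have uniformly bounded length in each compact set. Part 2 thus excludes all Morse and Morse–Bott potentials. More generally, it excludes every potential that is analytic in some smooth chart around each critical point.

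The linearization at $f=0$ suggests solving the problem by a Nash–Moser theorem (Hamilton, 1982). The next result rules this out without any assumption on the gradient lines.

**Theorem 3.3 (No tame right inverse).** Let $M$ be closed and connected, of any dimension, and let $\mu\in P_+^\infty(M)$. There do not exist a non-empty open set $\mathcal U\subset P_+^\infty(M)$, an integer $s\ge0$ and constants $C_k$ such that $\mu$ is joined to each $\nu\in\mathcal U$ by a smooth potential $f$ with

$$\|f\|_{C^k}\le C_k\big(1+\|\nu\|_{C^{k+s}}\big)\quad\text{for all }k.$$

*Proof.* See Appendix A.5. ∎

### 3.1 Elliptic Distributions with Different Generators

We write $\mu\sim E(m,\Sigma,g)$ if

$$\mu=\det(\Sigma)^{-1/2}\,g\circ h,\qquad h(x)=(x-m)^{\mathsf T}\Sigma^{-1}(x-m).$$

Here the generator $g$ is smooth and positive on $[0,\infty)$, and $\mu$ has finite variance. We say that $\nu$ has a *different generator* if it is not of the form $E(m',\Sigma',g)$.

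For $R>0$, let $\mathcal E_R$ be the set of densities $E(m,\Sigma,\tilde g)$ with $\tilde g=g$ on $[R,\infty)$. It is a Baire space for the $C^\infty([0,R])$ topology on generators.

**Theorem 3.4 (Elliptic densities).** Let $\mu\sim E(m,\Sigma,g)$ on $\mathbb R^d$ and let $R>0$. There is a dense $G_\delta$ set of $\nu\in\mathcal E_R$ with the following properties.

1. If $d\le2$, then $\nu$ has a different generator, no smooth potential joins $\mu$ to $\nu$, and $D^{\mathrm O}(\mu\mid\nu)=D^{\mathrm O}(\nu\mid\mu)=\infty$.
2. For any $d$, if a smooth potential joins $\mu$ to $\nu$, then the lengths of its gradient lines inside $\{h\le R\}$ are not uniformly bounded.

On the other hand, if $\Sigma=I$, then in every dimension $\mu$ is joined to elements of $\mathcal E_R$ that have a different generator and are arbitrarily close to $\mu$.

*Proof.* See Appendix A.4. ∎

No symmetry or growth condition is imposed on the potential. For example, an arbitrarily small, compactly supported, radial change of the standard Gaussian in the plane can have infinite WKL divergence from it.

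## 4 An Obstruction Along Gradient Lines

Fix $\mu$ and a compact set $K\subset M$, with $K=M$ in the closed case. Let $K'$ be the closed $1$-neighborhood of $K$. We consider targets $\nu$ with $\operatorname{supp}\ell\subset K$. For a smooth potential put

$$S_j=\sup_{K'}|X^jw|,\qquad T_j=1+\max_{0\le i\le j}S_i,\qquad L(f)=\sup_\gamma\int_\gamma|\nabla\ell|\,ds,$$

where $\gamma$ ranges over the gradient lines. We abbreviate $\nabla^ju[X,\dots,X]$ by $\nabla^ju[X]$.

A category argument bounds only a fixed number of derivatives of $f$. The perturbation of $\nu$, however, must be small in arbitrarily many derivatives. We therefore need estimates of every order along the flow that use no higher norms of $f$.

**Lemma 4.1 (Derivatives along the flow).** Let $f$ be smooth with $\|f\|_{C^2(K')}\le N$, and let $j\ge1$. For every smooth $u$, on $K$,

$$\big|X^{j+1}u-\nabla^{j+1}u[X]\big|\le C\,(T_{j-1}T_j)^{1/2}\Big(|\nabla u|\,|X|+\|u\|_{C^j(K')}|X|^2\Big).$$

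The constant depends only on $M,K,\mu,j,N$ and an upper bound for $T_{\lfloor j/2\rfloor}$.

*Proof.* See Appendix A.1. ∎

Summing (3) over an orbit gives the obstruction. The sum below could a priori be as large as $\|\ell\|_{C^J}$, so the exponent $1/2$ forces cancellation.

**Proposition 4.2 (Cancellation along orbits).** Let $J\ge3$. Suppose that $f$ joins $\mu$ to $\nu$ and that

$$\|f\|_{C^2(K')}\le N,\qquad L(f)\le N,\qquad\|\ell\|_{C^{J-1}}\le N.$$

Then almost every $x$ has a complete orbit, and

$$\sum_{n\in\mathbb Z}\big(\mathbf 1_K|X|^2\big)(\phi_nx)\le C,\qquad\Big|\sum_{n\in\mathbb Z}\nabla^J\ell[X](\phi_nx)\Big|\le C\big(1+\|\ell\|_{C^J}\big)^{1/2}. \tag{4}$$

The constant depends only on $M,K,\mu,J,N$.

*Proof.* See Appendix A.2. ∎

Smooth functions on surfaces can have gradient lines of infinite length (Palis and de Melo, 1982, Ch. 1). The weight in $L(f)$ compensates for this.

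**Proposition 4.3 (Weighted length on surfaces).** If $d=2$, then every smooth $f$ satisfies

$$\sup_\gamma\int_{\gamma\cap K}\big(|\nabla f|+|\nabla^2f|+|\nabla^3f|\big)\,ds<\infty. \tag{5}$$

If $d\le2$ and $f$ joins $\mu$ to $\nu$, then $L(f)<\infty$.

*Proof.* See Appendix A.3. ∎

## 5 Conclusions and Future Work

On closed surfaces, the dual connection of the Otto metric is not geodesically connected, even locally, and the divergence built on it is infinite at generic targets. In the plane, the common generator assumed in the closed formulas of Stein, Datar and Ay cannot simply be dropped. Extending WKL regularization to general densities will require relaxing either the endpoint condition or the class of curves. The main remaining question is whether the length restriction can be removed in dimension three and higher.

# Appendix

**Notation.** The letter $C$ denotes constants that may change from line to line. For $A\subset\mathbb R$, $|A|$ is its Lebesgue measure. Repeated coordinate indices are summed. We assume $N\ge1$.

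**Structure of the appendix.** Appendices A.1–A.3 prove the results of Section 4. Appendices A.4 and A.5 deduce the theorems of Section 3. Appendix B describes the limitations.

## A Proofs

### A.1 Proof of Lemma 4.1

**1. Rescaling.** Fix $x\in K$. If $X(x)=0$, both sides vanish, so assume $X(x)\ne0$.

Using a finite atlas, choose coordinates centered at $x$ on a ball of fixed radius $r_0\le1$ contained in $K'$. Put

$$r=r_0|X(x)|/N,\qquad F(z)=r^{-2}\big(f(rz)-f(0)\big),\qquad|z|<1.$$

The derivatives $F_a=\partial_aF$ and $F_{ab}=\partial_a\partial_bF$ are bounded by $C$. In the variable $z$, the derivation $X$ and the function $w$ become

$$Y=y^a\partial_a,\quad y^a=G^{ab}F_b,\qquad W=G^{ab}F_{ab}+H^aF_a.$$

Here $G$ is uniformly elliptic. The coefficients $G,H$ and each of their derivatives are bounded uniformly in $x$ and $r$. Time has not been rescaled, so $|Y^jW|\le S_j$.

**2. Commutators.** Let $\mathcal B$ be the set of polynomial expressions in the $F_a$ and in $G,H$ and their derivatives. For $j\ge0$, let $\mathcal A_j$ be the set of finite sums of terms

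$$b\prod_iY^{s_i}F_{a_ib_i},\qquad b\in\mathcal B,\quad\sum_is_i\le j,$$

where the product may be empty. By the Leibniz rule,

$$\partial_a\mathcal B\subset\mathcal A_0,\qquad Y\mathcal B\subset\mathcal A_0,\qquad Y\mathcal A_j\subset\mathcal A_{j+1},\qquad\mathcal A_i\mathcal A_j\subset\mathcal A_{i+j}.$$

For $b\in\mathcal B$ and $j\ge1$ we claim that

$$Y^jb\in\mathcal A_{j-1},\qquad\partial_aY^jb-Y^j\partial_ab\in\mathcal A_{j-1},\qquad\partial_aY^jb\in\mathcal A_j. \tag{6}$$

The first inclusion is immediate, and the third follows from the second. The second follows by induction from

$$\partial_aY^jb=Y\big(\partial_aY^{j-1}b\big)+(\partial_ay^c)\,\partial_cY^{j-1}b.$$

For a given $j$, only finitely many expressions occur below, and their form does not depend on $f$ or $x$.

**3. Elliptic estimates.** Let $B_j$ be the ball of radius $\frac12+2^{-j-1}$. We show by induction on $j$ that

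$$\|e\|_{L^p(B_j)}\le CT_j\qquad(e\in\mathcal A_j,\ 1<p<\infty). \tag{7}$$

Here $C$ depends on $p$, on the form of $e$, and on the quantities allowed in the lemma. The case $j=0$ follows from Step 1.

For $j\ge1$, put $v_a=Y^jF_a$. By (6), $v_a\in\mathcal A_{j-1}$ and $\partial_av_b-Y^jF_{ab}\in\mathcal A_{j-1}$. The Leibniz rule also gives $Y^jW-G^{ab}Y^jF_{ab}\in\mathcal A_{j-1}$. Therefore

$$\partial_av_b-\partial_bv_a\in\mathcal A_{j-1},\qquad G^{ab}\partial_av_b-Y^jW\in\mathcal A_{j-1}.$$

The interior $L^p$ estimate for the div–curl system reads

$$\|v\|_{W^{1,p}(B_j)}\le C\Big(\|G^{ab}\partial_av_b\|_{L^p(B_{j-1})}+\|\operatorname{curl}v\|_{L^p(B_{j-1})}+\|v\|_{L^p(B_{j-1})}\Big).$$

By the induction hypothesis, the right side is at most $C(S_j+T_{j-1})$. Hence $\|Y^jF_{ab}\|_{L^p(B_j)}\le CT_j$ for every finite $p>1$.

In a term of $\mathcal A_j$, at most one factor has $s_i>j/2$. The other factors are bounded in every such $L^p$ in terms of $T_{\lfloor j/2\rfloor}$. Hölder's inequality now gives (7).

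**4. Trajectories.** By (6) and (7),

$$\|Y^jy\|_{L^{2d}(B_j)}\le CT_{j-1},\qquad\|Y^jy\|_{W^{1,2d}(B_j)}\le CT_j.$$

The Gagliardo–Nirenberg inequality $\|v\|_\infty\le C\|v\|_{L^{2d}}^{1/2}\|v\|_{W^{1,2d}}^{1/2}$ then bounds $Y^jy(0)$. In the original coordinates, the trajectory $x(t)=\phi_tx$ satisfies

$$|x^{(j+1)}(0)|=r\,|Y^jy(0)|\le C(T_{j-1}T_j)^{1/2}|X(x)|. \tag{8}$$

Expand $X^{j+1}u(x)=\frac{d^{j+1}}{dt^{j+1}}u(x(t))\big|_{t=0}$ by Faà di Bruno's formula. There are three kinds of terms.

- The term $\partial u[x^{(j+1)}]$ is controlled by (8).
- The term $\partial^{j+1}u[\dot x,\dots,\dot x]$ differs from $\nabla^{j+1}u[X]$ by at most $C\|u\|_{C^j}|X|^{j+1}$.
- Every other term is a multiple of $\partial^iu[x^{(k_1)},\dots,x^{(k_i)}]$ with $2\le i\le j$ and $\sum(k_a-1)\le j-1$. At most one $k_a-1$ exceeds $j/2$. By (8) at lower orders, the term is at most $CT_{j-1}\|u\|_{C^j}|X|^2$.

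Adding these bounds proves the lemma. ∎

### A.2 Proof of Proposition 4.2

**1. Orbits return to $K$.** The map $\phi_1$ is a diffeomorphism between open sets of full measure. Hence almost every orbit is complete.

We claim that for almost every non-critical $x$, we have $\phi_nx\in K$ for infinitely many positive and infinitely many negative integers $n$. Only the case $M=\mathbb R^d$ needs an argument.

Let $E$ be the set of non-critical points with a complete orbit such that $\phi_nx\notin K$ for all $n\ge0$. Then $\phi_1E\subset E$. Since $\mu=\nu$ outside $K$, every Borel set $A\subset E$ satisfies

$$\mu(\phi_1A)=\nu(\phi_1A)=\mu(A).$$

For $A=E\cap\{f\le c<f\circ\phi_1\}$, the sets $\phi_nA$ with $n\ge0$ are disjoint and have equal mass. Thus $\mu(A)=0$. Taking the union over rational $c$ gives $\mu(E)=0$, so $\bigcup_n\phi_{-n}E$ is null. The same argument for $-f$ treats negative times.

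**2. Sums along orbits.** Let $\tau=1/(2N)$. A trajectory starting at $z\in K$ stays in $K'$ for $0\le t\le\tau$, and its speed changes by a factor of at most $2$. During this time,

$$|\nabla\ell(z)|\le|\nabla\ell(\phi_tz)|+2\|\ell\|_{C^2}|X(z)|.$$

Since $\frac d{dt}f(\phi_tx)=|X|^2$, the integral of $\mathbf 1_{K'}|X|^2$ along any orbit is at most $\operatorname{osc}_{K'}f\le2N$. Comparing the $n$-th summand with an integral over $[n,n+\tau]$ gives

$$\sum_n\big(\mathbf 1_K|X|^2\big)(\phi_nx)\le C,\qquad\sum_n\big(|\nabla\ell|\,|X|\big)(\phi_nx)\le C\big(L(f)+1\big)\le C. \tag{9}$$

For $1\le j\le J-1$, Lemma 4.1 now yields

$$\sum_n\big|X^{j+1}\ell-\nabla^{j+1}\ell[X]\big|(\phi_nx)\le C(T_{j-1}T_j)^{1/2}, \tag{10}$$

where $C$ also depends on a bound for $T_{\lfloor j/2\rfloor}$. In particular, $\sum_nX^{j+1}\ell(\phi_nx)$ converges absolutely.

**3. Telescoping.** For $j\ge1$ we have $|X^jw|\le|X|\sup_K|\nabla X^{j-1}w|$ on $K$. By (9), $X^jw(\phi_nx)$ therefore tends to zero along the return times of Step 1. Summing (3) up to these times shows that, for almost every $x$,

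$$X^jw(x)=\sum_{n\le0}X^{j+1}\ell(\phi_nx),\qquad\sum_{n\in\mathbb Z}X^{j+1}\ell(\phi_nx)=0. \tag{11}$$

At critical points both identities are trivial.

**4. Induction.** Combine the first identity in (11) with (9) and (10). Since $X^jw$ is continuous, we obtain

$$S_j\le C\|\ell\|_{C^{j+1}}+C(T_{j-1}T_j)^{1/2}.$$

The quantity $T_j$ is finite because $f$ is smooth, and $T_j\le T_{j-1}+S_j$. Young's inequality gives

$$T_j\le C\big(T_{j-1}+\|\ell\|_{C^{j+1}}\big).$$

We have $T_0\le C$ and $\lfloor j/2\rfloor\le j-1$. Induction therefore gives

$$T_{J-2}\le C,\qquad T_{J-1}\le C\big(1+\|\ell\|_{C^J}\big).$$

Now (10) and the second identity in (11), both with $j=J-1$, prove (4). ∎

### A.3 Proof of Proposition 4.3

By an *arc* in $\mathbb R^d$ we mean a graph with $1$-Lipschitz components over a compact interval, possibly a point, of one coordinate axis.

We use the following standard uniform bounds for semialgebraic sets (Yomdin and Comte, 2004, Ch. 4). Let $Z$ be the intersection of a closed cube with $\{p\le0\}$, where $p$ is a polynomial. Then $Z$ has a bounded number of connected components. Any two points of one component are joined in $Z$ by a semialgebraic path of bounded complexity, and hence by a chain of boundedly many arcs. These bounds depend only on $d$ and $\deg p$.

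**Lemma A.1 (Near-critical values, after Yomdin).** Let $Q\subset\mathbb R^d$ be a closed cube, let $k\ge2$, and let $F$ be smooth with $|\nabla^kF|\le B$ on $Q$. For $0<\eta\le1$, one can divide $Q$ into cubes of side comparable to $\eta^{1/(k-1)}$ and choose at most $C$ arcs in each, so that:

- every arc lies in $\{|\nabla F|\le2\eta\}$;
- the images of the arcs under $F$ cover $F(Q\cap\{|\nabla F|\le\eta\})$.

The union of these images has measure at most $C\eta^{1-d/(k-1)}$. The constants depend only on $d,k,B$ and the side of $Q$.

*Proof.* Choose the subdivision so that on each small cube $Q_1$, the Taylor polynomial $P$ of $\nabla F$ of degree $k-2$ satisfies $|P-\nabla F|\le\eta/2$. The set $Z=Q_1\cap\{|P|^2\le9\eta^2/4\}$ contains $Q_1\cap\{|\nabla F|\le\eta\}$ and lies in $\{|\nabla F|\le2\eta\}$.

In each component of $Z$, join a minimum point of $F$ to a maximum point by a chain of arcs. The chain has the same image under $F$ as the component. There are at most $C\eta^{-d/(k-1)}$ arcs in total, and $F$ varies by at most $C\eta$ on each. ∎

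For a compact set $Q$, define

$$\psi(v)=\min\{|\nabla F(z)|:z\in Q,\ F(z)=v\},\qquad\mathcal T(F,Q)=\int_{F(Q)}\frac{dv}{\psi(v)}.$$

Since $ds=dF/|\nabla F|$, a gradient line has length at most $\mathcal T(F,Q)$ in $Q$, even if it leaves $Q$ and returns. For a Riemannian metric in a chart, the same holds up to a constant factor.

**Lemma A.2 (Non-vanishing 3-jet).** Let $F$ be smooth on the unit disc of $\mathbb R^2$. Suppose that $|\nabla^iF|\le B$ for $1\le i\le6$ and that $\max_{1\le i\le3}|\nabla^iF(0)|=1$. Then $\mathcal T(F,Q)\le C$ for some square $Q$ centered at $0$. The constant $C$ and the side of $Q$ depend only on $B$.

*Proof.* Choose $i\le3$ with $|\nabla^iF(0)|=1$. If $i=1$, take $Q$ on which $|\nabla F|\ge1/2$, and the claim is clear.

Let $i\in\{2,3\}$. A non-zero binary form vanishes on only finitely many lines. By compactness of the set of normalized forms, we can rotate the axes and choose $Q$ so that

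$$|\partial_1^iF|\ge c,\qquad|\partial_2^iF|\ge c\qquad\text{on }Q.$$

Here $c>0$ and the side of $Q$ depend only on $B$.

**1. Slices.** Let $\sigma$ be a horizontal or vertical segment crossing $Q$, and let $G=F|_\sigma$. Let $P_\sigma$ consist of the endpoints of $\sigma$ and the zeros of $G'$ and $G''$. By Rolle's theorem, $P_\sigma$ has at most five points. Between consecutive points, $|G'|$ is monotone.

Suppose that $z\in\sigma$ and $|\nabla F(z)|\le2\eta$ with $\eta\le1$. Moving from $z$ in the direction in which $|G'|$ decreases, we reach a point $p\in P_\sigma$ with $|G'|\le2\eta$ on $[z,p]$. A finite difference of $G'$ of order $i-1$ gives $|z-p|^{i-1}\le C\eta$. Therefore

$$|z-p|\le C_1\eta^{1/2},\qquad|F(z)-F(p)|\le C_1\eta^{3/2}. \tag{12}$$

The set $P_\sigma$ does not depend on $\eta$.

**2. Scales.** Apply Lemma A.1 with $k=6$ and $\eta_n=2^{-n}$, $n\ge0$. Let $U_n$ be the union of the images of the arcs of level $n$. It is a union of at most $C\eta_n^{-2/5}$ compact intervals, and $|U_n|\to0$. Moreover,

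$$U_{n+1}\subset\{\psi\le\eta_n\}\subset U_n.$$

It follows that

$$\mathcal T(F,Q)\le|F(Q)|+\sum_{n\ge0}\frac{|U_n\setminus U_{n+1}|}{\eta_{n+1}}.$$

Put $V_n=\{v\in U_n:\operatorname{dist}(v,U_{n+1})>2C_1\eta_n^{3/2}\}$. Counting the endpoints of the intervals in $U_{n+1}$ gives

$$|U_n\setminus U_{n+1}|\le|V_n|+C\eta_n^{3/2-2/5}.$$

Since $3/2-2/5>1$, it remains to bound $\sum_n|V_n|/\eta_n$.

**3. Each slice is used at most five times.** For $a=1,2$, let $A_n^a$ be the set of $a$-th coordinates of those points $z$ on arcs of level $n$ for which $F(z)\in V_n$.

A real number belongs to at most five of the sets $A_0^a,A_1^a,\dots$. Otherwise, two such points $z,z'$ of levels $n<n'$ would lie on the same slice and share the point $p$ in (12). Then $|F(z)-F(z')|\le2C_1\eta_n^{3/2}$ and $F(z')\in U_{n+1}$, which contradicts $F(z)\in V_n$. Hence

$$\sum_n\big(|A_n^1|+|A_n^2|\big)\le C.$$

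By (12), a slice meets the arcs of level $n$ only within distance $C_1\eta_n^{1/2}$ of five points. The small squares have side comparable to $\eta_n^{1/5}$. So the slice meets at most $C$ arcs of that level.

On an arc that is a graph over an interval $I$ of the $a$-th axis, $F$ is a $3\eta_n$-Lipschitz function of that coordinate. Its image meets $V_n$ in a set of measure at most $3\eta_n|I\cap A_n^a|$. Summing over the arcs gives

$$|V_n|\le C\eta_n\big(|A_n^1|+|A_n^2|\big),$$

and the lemma follows. ∎

*Proof of Proposition 4.3.* It suffices to prove (5) on a compact subset $K_0$ of one chart. Cut $f$ off outside a neighborhood of $K_0$ and multiply it by a constant, so that $\|f\|_{C^6(\mathbb R^2)}\le1$. For $x\in K_0$ put

$$r(x)=\max_{1\le i\le3}|\nabla^if(x)|^{1/(4-i)}\le1.$$

Points with $r(x)=0$ are critical and lie on no gradient line.

If $r=r(x)>0$, then $F(z)=r^{-4}f(x+rz)$ satisfies the assumptions of Lemma A.2 with an absolute constant $B$. Scaling back, there is an absolute $c>0$ such that every gradient line has length at most $Cr$ in $K_0\cap B(x,cr)$. On this set, the integrand of (5) is at most $Cr$.

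By the Vitali covering lemma, countably many balls $B(x_i,cr_i)$ cover $K_0\cap\{r>0\}$, while the balls $B(x_i,cr_i/5)$ are disjoint. The integral over $\gamma\cap K_0$ is therefore at most $C\sum_ir_i^2$. This sum is bounded by a multiple of the area of a bounded set, which proves (5).

Now let $f$ join $\mu$ to $\nu$. On a compact neighborhood of the critical points in $K$, the flow exists for $|t|\le1$, and $\operatorname{dist}(\phi_tx,x)\le C|X(x)|$. There (3) gives

$$|\nabla\ell(x)|\le C\sup_{|t|\le1}|\nabla w(\phi_tx)|\le C\big(|\nabla w(x)|+|X(x)|\big)\le C\sum_{i=1}^3|\nabla^if(x)|,$$

with constants depending on $f$. On the rest of $K$, the same bound holds because $|\nabla f|$ is bounded below. Thus (5) implies $L(f)<\infty$ for $d=2$.

For $d=1$, a gradient line is injective, so its length in $K$ is at most the volume of $K$. ∎

### A.4 Proof of Theorems 3.1 and 3.4

We treat the two settings together.

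- In the closed case, let $\mathcal F=P_+^\infty(M)$ and $K=M$. Let $\mathcal H$ be the finite set of coordinate functions of a smooth embedding of $M$ in a Euclidean space.
- In the elliptic case, let $\mathcal F=\mathcal E_R$, $K=\{h\le R\}$ and $\mathcal H=\{h\}$.

**1. Countably many classes.** Let $h\in\mathcal H$, let $c$ be a rational interior point of the interval $h(K)$, and let $N\in\mathbb N$. Define $\mathcal R(h,c,N)$ as the set of $\nu\in\mathcal F$ to which $\mu$ is joined by some smooth $f$ with

$$\|f\|_{C^2(K')}\le N,\qquad L(f)\le N,\qquad\max_{\{h=c\}}|Xh|\ge1/N.$$

Suppose that $f$ joins $\mu$ to some $\nu\in\mathcal F\setminus\{\mu\}$, and that $L(f)<\infty$. We claim that $Xh\not\equiv0$ on $K$ for some $h\in\mathcal H$.

In the closed case this holds because $X\not\equiv0$. In the elliptic case, $Xh\equiv0$ on $K$ would make each set $\{h\le t\}$ with $0<t\le R$ invariant. These sets would have the same mass under $\mu$ and $\nu$, which forces $\tilde g=g$.

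Near a point where $Xh\ne0$, the function $h$ is a submersion and so takes rational values. Hence $\nu$ belongs to one of the classes.

**2. One-sided spikes.** Fix $\nu_0\in\mathcal F$, the function $h$, the level $c$ and an even integer $J\ge4$. Let $I$ be the interior of $h(K)$. Choose $\beta\in C_c^\infty(I)$ with $0\le\beta\le1$ and $\beta=1$ near $c$. Choose $\theta\in C_c^\infty(-1,1)$ with $0\le\theta\le1$ and $\theta(0)=1$. For large $\Lambda$ put

$$\theta_\Lambda(t)=\Lambda\,\theta\big(\Lambda^2(t-c)\big).$$

Let $P_\Lambda$ be the $J$-fold primitive of $\theta_\Lambda$ that vanishes to the left of its support. Since $\int\theta_\Lambda\le2/\Lambda$, we have $P_\Lambda\to0$ in $C^{J-1}(I)$. Set

$$\chi_\Lambda=\beta\,(P_\Lambda+a_\Lambda),\qquad\nu_\Lambda=\nu_0\,e^{-\chi_\Lambda\circ h}.$$

By the intermediate value theorem, we can choose the constant $a_\Lambda$ with $|a_\Lambda|\le\sup_I|P_\Lambda|$ so that $\nu_\Lambda$ has mass one. Then $\nu_\Lambda\in\mathcal F$, and as $\Lambda\to\infty$,

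$$\|\chi_\Lambda\|_{C^{J-1}}\to0,\qquad\|\chi_\Lambda^{(J)}-\theta_\Lambda\|_\infty\to0,\qquad\|\chi_\Lambda\|_{C^{J+i}}\le C_i\Lambda^{1+2i}\quad(i\ge0). \tag{13}$$

In particular, any given neighborhood of $\nu_0$ contains $\nu_\Lambda$ if first $J$ and then $\Lambda$ are taken large enough.

Let $\mathcal V_\Lambda$ be the open set of $\nu\in\mathcal F$ with $\|\log(\nu_\Lambda/\nu)\|_{C^J}<1$. For such $\nu$,

$$\ell=\log(\mu/\nu_0)+\log(\nu_\Lambda/\nu)+\chi_\Lambda\circ h.$$

By the chain rule and (13), for every tangent vector $\xi$,

$$\|\ell\|_{C^{J-1}}\le C,\qquad\|\ell\|_{C^J}\le C\Lambda,\qquad\nabla^J\ell[\xi]\ge\theta_\Lambda(h)\,(dh[\xi])^J-C\,\mathbf 1_K|\xi|^J. \tag{14}$$

The constants are independent of $\Lambda$ and of $\nu\in\mathcal V_\Lambda$.

**3. Each class is nowhere dense.** Suppose that $\nu\in\mathcal V_\Lambda\cap\mathcal R(h,c,N)$, with potential $f$. Choose $x_0$ with $h(x_0)=c$ and $|Xh(x_0)|\ge1/N$. On a neighborhood of $x_0$,

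$$\theta_\Lambda(h)(Xh)^J\ge\frac\Lambda{2N^J}.$$

By (14), Proposition 4.2 applies with constants independent of $\Lambda$. Pick a point $x$ in this neighborhood at which (4) holds. Because $J$ is even, $\theta_\Lambda(h)(Xh)^J$ is non-negative at every point $\phi_nx$. Hence (14) and (4) give

$$\frac\Lambda{2N^J}-C\le\sum_{n\in\mathbb Z}\nabla^J\ell[X](\phi_nx)\le C\Lambda^{1/2}.$$

This is false for large $\Lambda$. Thus $\mathcal V_\Lambda$ is disjoint from $\mathcal R(h,c,N)$ for large $\Lambda$. By Step 2, every non-empty open subset of $\mathcal F$ meets such a set $\mathcal V_\Lambda$. So $\mathcal R(h,c,N)$ is nowhere dense.

**4. Conclusion.** Remove from $\mathcal F$ the point $\mu$ and the closures of all the classes. By Baire's theorem, what remains is a dense $G_\delta$ set. By Step 1, every potential joining $\mu$ to an element of this set has $L(f)=\infty$.

For $d\le2$ this contradicts Proposition 4.3, so no joining potential exists. For any $d$, it implies that the lengths of the gradient lines in $K$ are unbounded, since $\nabla\ell$ is bounded and supported in $K$.

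The statements about $D^{\mathrm O}$ follow from Section 2. In Theorem 3.4(1), the generator is different because elliptic densities with a common generator are joined by a quadratic potential (Stein, Datar and Ay, 2026).

**5. Pairs that can be joined.** Let $\Sigma=I$ and $f=\varepsilon\,\beta\circ h$, where $\varepsilon>0$ and $\beta\in C_c^\infty(0,R)$ is non-zero. The flow commutes with all orthogonal maps about $m$. It is the identity near $m$ and outside $K$. Hence $\nu=(\phi_1)_\#\mu$ lies in $\mathcal E_R$, and $\nu\to\mu$ as $\varepsilon\to0$. We have $\nu\ne\mu$, since $\int f\,d\nu>\int f\,d\mu$.

If $\nu$ had the generator $g$, then by symmetry it would be a dilation of $\mu$ about $m$. Since $\nu(K)=\mu(K)$, the dilation would be trivial, a contradiction. ∎

### A.5 Proof of Theorem 3.3

Suppose that $\mathcal U$, $s$ and $(C_k)$ exist. We repeat the argument above, but stop each orbit once it becomes slow.

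**1. Choice of targets.** Pick $\nu_0\in\mathcal U\setminus\{\mu\}$. Let $h=\nu_0-\mu$, and let $c\in(0,\max h)$ be a regular value of $h$. Put

$$q=s+2,\qquad j=J-1,\qquad k=J-1-s.$$

Take the even integer $J$ so large that

$$k-2\ge J/2,\qquad\frac{(2s+3)\,d}{k-1}\le\frac1{4q},$$

and so that the densities $\nu_\Lambda$ constructed in Appendix A.4 from $\nu_0,h,c$ belong to $\mathcal U$ for large $\Lambda$.

Let $f$ be the assumed potential for $\nu_\Lambda$. All constants below are independent of $\Lambda$. By (13), the chain rule and the assumed estimates,

$$\|f\|_{C^k}\le C,\qquad\|f\|_{C^{J+1}}\le C\Lambda^{2s+3}. \tag{15}$$

For $\Omega=\{h>c\}$, the difference $\nu_\Lambda(\Omega)-\mu(\Omega)$ tends to a positive number. By (1), it equals

$$\int_0^1\int_{\partial\Omega}\rho_t\,\frac{Xh}{|\nabla h|}\,dt.$$

The densities $\rho_t$ are uniformly bounded by (15). Hence there is $x_0$ with $h(x_0)=c$ and $|Xh(x_0)|\ge1/C$.

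**2. Pointwise bounds.** By (15), $T_{k-2}\le C$, and $k-2=j-q$. Apply the Landau–Kolmogorov inequality to $t\mapsto X^{j-q}w(\phi_tx)$ on $\mathbb R$. It gives $T_{j-1}\le CT_j^{1-1/q}$. Since $T_{\lfloor j/2\rfloor}\le C$, Lemma 4.1 yields

$$\big|X^J\ell-\nabla^J\ell[X]\big|\le C\,T_j^{1-1/(2q)}|X|. \tag{16}$$

In coordinates, $\nabla X^{j-1}w$ is a sum of products of derivatives of $f$ with bounded coefficients. The orders $a_i\ge1$ of the factors satisfy $\sum_i(a_i-1)\le J$. Since $2k>J$, at most one factor has order greater than $k$. So (15) gives $|X^jw|\le C\Lambda^{2s+3}|X|$. With $\eta=\Lambda^{-2s-3}$, this means

$$|X^jw|\le C\qquad\text{on }\{|X|\le\eta\}. \tag{17}$$

**3. Truncated orbits.** Let $|X(x)|>\eta$. Let $n_-<0<n_+$ be the integers nearest to $0$ with $|X(\phi_{n_\pm}x)|\le\eta$. They exist by the first bound in (9), whose proof does not use $L(f)$.

By Gronwall's inequality, the speed on $[n_-,n_+]$ is at least $\eta/C$. Lemma A.1, applied in finitely many charts, shows that the part of the orbit with speed in $(2^{-i-1},2^{-i}]$, for $i\ge0$, has length at most

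$$2^{i+1}\,\big|f(\{|X|\le2^{-i}\})\big|\le C\,2^{id/(k-1)}.$$

The part with speed greater than $1$ has length at most $\operatorname{osc}f$. Summing over the scales, and comparing sums with integrals, we obtain

$$\sum_{n_-<n\le n_+}|X(\phi_nx)|\le C\eta^{-d/(k-1)}\le C\Lambda^{1/(4q)}. \tag{18}$$

**4. Contradiction.** Sum (3) over $n_-<n\le0$, and use (14), (16), (17), (18) and $\sum_n|X(\phi_nx)|^2\le C$. Together with the bound on $T_{j-1}$, this gives

$$T_j\le C\Lambda+C\Lambda^{1/(4q)}\,T_j^{1-1/(2q)}.$$

By Young's inequality, $T_j\le C\Lambda$.

Now take $x=x_0$, which satisfies $|X(x_0)|>\eta$ for large $\Lambda$. Sum (3) over $n_-<n\le n_+$. By (17), the sum of the $X^J\ell(\phi_nx_0)$ is bounded. By (16) and (18),

$$\sum_{n_-<n\le n_+}\nabla^J\ell[X](\phi_nx_0)\le C\Lambda^{1-1/(4q)}.$$

By (14) and the choice of $x_0$, the left side is at least $\Lambda/C-C$. This is impossible for large $\Lambda$. ∎

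## B Further Directions and Limitations

For $d\ge3$, we do not decide whether a generic target can be reached by a smooth potential with gradient lines of unbounded length. The negative half of the elliptic conjecture thus remains open for unrestricted potentials in these dimensions. Estimate (5) does not extend to them: adding $-x_3^2$ to a planar function with a bounded gradient line of infinite length gives a counterexample.

Our theorems concern smooth potentials, as in the definition of the dual connection. They make no claim about rougher potentials. On $\mathbb R^d$, they do not exclude solutions of (1) in which mass enters from infinity, but such solutions have infinite action and do not affect $D^{\mathrm O}$.

The Kalman–Wasserstein geodesics of Stein, Datar and Ay have a time-dependent matrix mobility. For $d\ge2$ their flow is in general not autonomous, so (3) is unavailable, and their existence problem needs a different argument.
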